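# ON THE ATTAINABLE ORDER OF THE NONLINEAR ABS METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonlinear ABS algorithm is known to be an inexact Newton method with a second order perturbation. This paper determines when the free parameters of the algorithm can make that perturbation cancel the error of Newton's method. The system is assumed to have a Lipschitz second derivative and nondegenerate Hessians at a simple root. For almost every nearby initial point, the answer depends on the minimum $\mu$ of one quadratic form on the unit vectors of an explicit cone. If $\mu>0$, no choice of parameters that keeps the process near the root gives more than quadratic convergence. If $\mu<0$, some choice, depending on the root, reaches it in three iterations. An explicit choice, which needs no additional evaluations after a finite start-up, then gives a Q-order greater than two. For independent Gaussian Hessians and unit Jacobian, $\mu<0$ holds with probability $1-3^{-n^2/4+o(n^2)}$. The case $\mu=0$ is not treated.

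## §1. Introduction

Consider the system

$$F(x)=(f_1(x),\dots,f_n(x))^T=0,\qquad x\in\mathbb R^n,\quad n\ge2. \tag{1.1}$$

The ABS class of linear solvers [1] was extended to (1.1) by Abaffy, Galántai and Spedicato [2]. The extension contains the analytic forms of the methods of Brown [5] and Brent [4].

**Algorithm (NABS).** Given $x_k$, put $y_1=x_k$ and $H_1=I$. For $j=1,\dots,n$, evaluate $f_j(y_j)$ and $a_j=\nabla f_j(y_j)$, select parameters $z_j,w_j$ with $z_j^TH_ja_j\ne0$ and $w_j^TH_ja_j=1$, and set

$$p_j=H_j^Tz_j,\qquad y_{j+1}=y_j-\frac{f_j(y_j)}{p_j^Ta_j}\,p_j,\qquad H_{j+1}=H_j-H_ja_jw_j^TH_j .$$

The next iterate is $x_{k+1}=y_{n+1}$.

We call one iteration a *sweep* and a sequence of sweeps a *run*. Let $D_k$ be the matrix with columns $p_j/p_j^Ta_j$. Under the condition

$$\sup_k\|D_k\|<\infty, \tag{1.2}$$

Huang [8] wrote the algorithm as

$$x_{k+1}=x_k-F'(x_k)^{-1}F(x_k)+\eta_k,\qquad \|\eta_k\|=O(\|F(x_k)\|^2), \tag{1.3}$$

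and deduced a Kantorovich type theorem with quadratic convergence.

The term $\eta_k$ has the same order as the error of the Newton step, and it depends on parameters that are at our disposal. *Can they be chosen so that the two errors cancel?*

The convergence results for NABS known to us give order two (see [7] for a survey). Higher orders have been reached by changing the method. Brent [4] adds function evaluations to each iteration. Traub [10] corrects the scalar Newton step with old data. The King–Werner method [12] evaluates $F$ and $F'$ at different points. We have found no work on raising the order of NABS through its parameters alone.

In this paper the algorithm is left unchanged. In §3 we identify $\eta_k$, state the smoothness and nondegeneracy assumptions, and attach a number $\mu(x_0)$ to almost every initial point near the root. In §4 we show that order two cannot be exceeded near the root if $\mu(x_0)>0$, and that three sweeps can reach the root if $\mu(x_0)<0$. The latter is an existence statement, since its parameters depend on the root.

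In §5, again for $\mu(x_0)<0$, we give a parameter rule that satisfies (1.2) and, after a finite start-up, uses only the values and gradients that NABS evaluates anyway. Its Q-order is

$$2+\frac1{64(n+2^m)},$$

where $m\le n$ counts the leading equations needed for the cancellation. In §6 we show that for Gaussian Hessians this is at least $2+1/(128n)$ with probability tending to one. The gain is small, and we do not claim that this exponent is optimal.

## §2. Preliminaries

Vectors carry the Euclidean norm and matrices the Frobenius norm. The $j$-th coordinate of $u$ is $u(j)$, and $e_1,\dots,e_n$ is the standard basis. We write $a\asymp b$ if $a/b$ lies between two positive constants. For a sweep from $x=y_1$ to $x^+=y_{n+1}$, denote

$$A^T=[a_1,\dots,a_n],\qquad \ell_j(y)=f_j(y_j)+a_j^T(y-y_j),\qquad N_j=\{p: a_i^Tp=0,\ i<j\}.$$

The sweep index $k$ is added when needed. The following properties are essentially in [1, 2].

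**Property 2.1.** $H_j^T$ is a projector onto $N_j$.

Indeed, $q=H_j^Tw_j\in N_j$ satisfies $a_j^Tq=1$, and $H_{j+1}^T=(I-qa_j^T)H_j^T$.

**Property 2.2.** The sweeps are exactly the sequences $y_{j+1}=y_j-f_j(y_j)d_j$ with $d_j\in N_j$ and $a_j^Td_j=1$. The $d_j$ are the columns of $D$.

To realize given $d_j$, take $z_j=w_j=d_j$ and use Property 2.1.

**Property 2.3.** Every sweep satisfies

$$\ell_i(y_j)=0,\qquad 1\le i<j\le n+1. \tag{2.1}$$

Conversely, points satisfying (2.1) form a sweep if $A$ is invertible and $y_{j+1}=y_j$ whenever $f_j(y_j)=0$.

For the converse, take $d_j=(y_j-y_{j+1})/f_j(y_j)$ if $f_j(y_j)\ne0$, and $d_j=A^{-1}e_j$ otherwise.

## §3. The Second Order Form of the Algorithm

We begin with an assumption on $F$.

**(A1):** $F(x^*)=0$, the matrix $J=F'(x^*)$ is invertible, and $F''$ is Lipschitz continuous near $x^*$.

Denote

$$G_j=\nabla^2f_j(x^*),\qquad Q_j(u)=\tfrac12(J^{-1}u)^TG_j(J^{-1}u),\qquad V_j=\operatorname{span}\{e_j,\dots,e_n\}.$$

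Our nondegeneracy assumption holds for almost all Hessians.

**(A2):** $Q_1(e_1)\ne0$, and for each $j\ge2$ the restriction of $Q_j$ to $V_j$ is either definite or takes both signs.

For $j\ge2$, put $s_j=1$, $-1$ or $0$ according as this restriction is positive definite, negative definite or takes both signs.

By Property 2.2, the runs and condition (1.2) are preserved by affine changes of variables and by replacing $f_1$ with $-f_1$. **From now on (A1) and (A2) are assumed, and we normalize so that $x^*=0$, $J=I$ and $Q_1(e_1)>0$.** Implied constants may depend on $F$ and on vectors fixed in advance, but not on $k$.

Let $\rho_j(y)=\nabla f_j(y)^T(y-x^*)-f_j(y)$ and $\rho=\rho_1$. Then

$$\nabla f_j(y)=e_j+O(\|y\|),\qquad \rho_j(y)=Q_j(y)+O(\|y\|^3),\qquad \ell_j(y)=a_j^Ty-\rho_j(y_j). \tag{3.1}$$

**Theorem 3.1.** *If $r$ is small and all points of a sweep lie in $B(0,r)$, then*

$$Ax^+=\big(\rho_1(y_1),\dots,\rho_n(y_n)\big)^T, \tag{3.2}$$

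$$s_jf_j(x^+)\ge0,\qquad j=2,\dots,n. \tag{3.3}$$

*If also $\|D\|\le\Gamma$, then, with constants depending on $\Gamma$, we have $y_j=O(\|x\|)$, and the perturbation in (1.3) satisfies*

$$\eta(j)=Q_j(y_j)-Q_j(x)+O(\|x\|^3). \tag{3.4}$$

**Proof.** Formula (3.2) follows from (2.1) and (3.1).

The vector $d=x^+-y_j$ lies in $N_j$, so its distance from $V_j$ is $O(r\|d\|)$. Since $\ell_j(x^+)=0$, Taylor's formula at $y_j$ gives $f_j(x^+)=Q_j(d)+O(r\|d\|^2)$. This proves (3.3).

If $\|D\|\le\Gamma$, then $\|y_{j+1}\|\le\|y_j\|+\Gamma|f_j(y_j)|=O(\|y_j\|)$. Hence $x^+(j)=Q_j(y_j)+O(\|x\|^3)$ by (3.2). The Newton iterate is $F'(x)^{-1}(\rho_j(x))_j$, and its coordinates are $Q_j(x)+O(\|x\|^3)$. Subtraction gives (3.4). ∎

Thus the parameters have no second order effect on the first coordinate of $x^+$. They do control the others, subject to (3.3), and through them the first coordinate *one sweep later*. The next lemma makes this control precise.

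Call $x$ *regular* if $f_1(x)\rho(x)\ne0$. Call $b$ *admissible of length $m$* if $b\in\operatorname{span}\{e_2,\dots,e_m\}$ and

$$b(j)\neq0,\qquad s_jb(j)\ge0,\qquad 2\le j\le m.$$

For $m=1$ this means $b=0$. By (A2), for such $b$ we can fix vectors $u_j$ with

$$u_j\in V_j,\qquad u_j(j)\ne0,\qquad b(j)Q_j(u_j)>0,\qquad 2\le j\le m. \tag{3.5}$$

**Lemma 3.1.** *Fix an admissible $b$ and $\lambda_0\in(0,1]$. For every sufficiently small regular $x$ and every $\lambda\in[\lambda_0,1]$, there is a sweep, continuous in $\lambda$, such that*

$$x^+=|\rho(x)|\,\big(\operatorname{sgn}\rho(x)\,e_1+\lambda b+O(\|x\|)\big). \tag{3.6}$$

*It satisfies $y_j=O(\|x\|)$ and $f_j(y_j)\ne0$ for $j\le n$, and $\|D\|=O(\|x\|/|f_1(x)|)$.*

**Proof.** Let $m$ be the length of $b$ and $\delta=|\rho(x)|=O(\|x\|^2)$. Put

$$\xi_j=\Big(\frac{\delta\lambda b(j)}{Q_j(u_j)}\Big)^{1/2}u_j\quad(2\le j\le m),\qquad \xi_j=\delta^{3/4}e_j\quad(m<j\le n).$$

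Define $y_2,\dots,y_{n+1}$ successively by the linear systems

$$\ell_i(y_j)=0\quad(i<j),\qquad y_j(i)=\xi_j(i)\quad(j\le i\le n).$$

Let $j\le n$, and suppose that $y_i=O(\|x\|)$ and $\rho_i(y_i)=O(\delta)$ for $i<j$. The system for $y_j$ has matrix $I+O(\|x\|)$, so

$$y_j=\xi_j+O(\delta+\|x\|\|\xi_j\|).$$

Since $\|\xi_j\|$ has order $\delta^{1/2}$ or $\delta^{3/4}$, it follows that

$$\|y_j\|\asymp|f_j(y_j)|\asymp\|\xi_j\|,\qquad \rho_j(y_j)=Q_j(\xi_j)+O(\delta\|x\|)=\delta\lambda b(j)+O(\delta\|x\|).$$

This continues the induction. By Property 2.3 the points form a sweep, and (3.2) gives (3.6).

Finally, $y_{j+1}=O(\|\xi_j\|)$ for $j\ge2$, so the columns $d_2,\dots,d_n$ are bounded. The first column is $(x-y_2)/f_1(x)$. ∎

**Lemma 3.2.** *Almost every point near $0$ is regular.*

**Proof.** We have $\partial_1\rho(x)=e_1^T\nabla^2f_1(x)x$. By (A1),

$$\partial_1\rho(x+te_1)-\partial_1\rho(x)=t\big(2Q_1(e_1)+O(\|x\|+|t|)\big).$$

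Hence, near $0$, on each line parallel to $e_1$ the function $\rho$ is strictly convex and $f_1$ is strictly increasing. Each such line contains at most three irregular points near $0$, and Fubini's theorem applies. ∎

We can now define the deciding quantity. Let

$$K=\{u:\ s_ju(j)\ge0,\ j=2,\dots,n\},\qquad K_+=\{u\in K:\ u(1)\ge0\}.$$

For regular $x_0$, put $K(x_0)=K_+$ if $\rho(x_0)>0$ and $K(x_0)=K$ if $\rho(x_0)<0$. Set

$$\mu(x_0)=\min\{Q_1(u):\ u\in K(x_0),\ \|u\|=1\}. \tag{3.7}$$

For a given $F$, this number takes at most two values.

## §4. The Dichotomy Theorems

We first treat the case in which the errors cannot cancel. Part (i) below does not require (1.2).

**Theorem 4.1.** *There are $r>r_0>0$ such that the following holds for every regular $x_0\in B(0,r_0)$ with $\mu=\mu(x_0)>0$.*

(i) *Every run whose points $y_j^{(k)}$ stay in $B(0,r)$ satisfies*

$$\|x_{k+1}\|\ge\frac\mu4\|x_k\|^2>0,\qquad k\ge1.$$

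(ii) *Among those runs that satisfy (1.2) and converge to $0$,*

$$\inf\ \liminf_{k\to\infty}\frac{f_1(x_{k+1})}{f_1(x_k)^2}=\kappa,\qquad\text{where }\kappa=\min\{Q_1(u):u\in K_+,\ u(1)=1\}.$$

**Proof.** (i) Suppose that $k=0$ or $\rho(x_k)>0$. The first row of (3.2) reads $a_1^Tx_{k+1}=\rho(x_k)$. Hence

$$\|x_{k+1}\|\ge|\rho(x_k)|/2>0. \tag{4.1}$$

Consider

$$v=\big(\rho(x_k),f_2(x_{k+1}),\dots,f_n(x_{k+1})\big)^T.$$

By (3.3), $v\in K(x_0)$. By (3.1), $v=x_{k+1}+O(r\|x_{k+1}\|)$. Since $Q_1(v)\ge\mu\|v\|^2$, for small $r$ we obtain

$$\rho(x_{k+1})=(1+O(r))\,Q_1(v)\ge\frac\mu2\|x_{k+1}\|^2>0. \tag{4.2}$$

By induction, (4.1) and (4.2) hold for all $k$. Together they give (i).

(ii) For the runs in question, $r$ may be replaced in (4.2) by $O(\|x_k\|)$. For $k\ge1$ we have $Q_1(v)\ge\kappa\rho(x_k)^2$, so

$$\rho(x_{k+1})\ge(\kappa-o(1))\rho(x_k)^2.$$

Also $f_1(x_{k+1})=\rho(x_k)+O(\|x_k\|^3)=(1+o(1))\rho(x_k)$. Thus the infimum is at least $\kappa$.

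Conversely, choose an admissible $b$ of length $n$ with $Q_1(e_1+b)$ as close to $\kappa$ as desired. Apply Lemma 3.1 with the zero vector until $x_k$ is small enough, and from then on with $b$ and $\lambda=1$. For large $k$,

$$x_{k+1}=\rho(x_k)(e_1+b+o(1)).$$

The iterates remain regular, (1.2) holds, and the quotient tends to $Q_1(e_1+b)$. ∎

Now let $\mu(x_0)<0$. Denote by $m=m(x_0)$ the least integer such that $Q_1$ takes a negative value on $K(x_0)\cap\operatorname{span}\{e_1,\dots,e_m\}$. Then $2\le m\le n$.

Perturbing and scaling a vector with a negative value, we obtain a sign $\sigma=\pm1$ and an admissible $b$ of length $m$ such that

$$Q_1(\sigma e_1+b)<0,\qquad\text{and }\sigma=-1\text{ only if }\rho(x_0)<0. \tag{4.3}$$

We fix these choices once for each possible cone $K(x_0)$.

**Lemma 4.1.** *If $x_0$ is regular and small and $\mu(x_0)<0$, then one sweep of Lemma 3.1 gives a regular point $x_1=O(\|x_0\|^2)$ with*

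$$|f_1(x_1)|\asymp\|x_1\|,\qquad \sigma\rho(x_1)\asymp\|x_1\|^2.$$

**Proof.** If $\sigma=1$, apply Lemma 3.1 with the zero vector and use $Q_1(\pm e_1)>0$. If $\sigma=-1$, apply it with $b$ and $\lambda=1$ and use (4.3). ∎

**Theorem 4.2.** *For every sufficiently small regular $x_0$ with $\mu(x_0)<0$, there are parameters such that $x_3=x^*$. All points of the three sweeps are $O(\|x_0\|)$, and*

$$\|D_0\|=O(\|x_0\|/|f_1(x_0)|),\qquad \|D_1\|+\|D_2\|=O(1).$$

**Proof.** Take $x_1$ from Lemma 4.1. Fix $\lambda_0\in(0,1)$ with $Q_1(\sigma e_1+\lambda_0b)>0$. Lemma 3.1 gives a continuous family $x_2(\lambda)$, $\lambda_0\le\lambda\le1$, with $|f_1(x_2)|\asymp\|x_2\|$ and

$$\rho(x_2(\lambda))=\rho(x_1)^2\big(Q_1(\sigma e_1+\lambda b)+O(\|x_1\|)\big).$$

This is positive at $\lambda_0$ and negative at $1$. Choose $\lambda$ where it vanishes.

In the third sweep we then have $\ell_1(0)=-\rho(x_2)=0$. Since $F(0)=0$, the points $y_1=x_2$ and $y_2=\dots=y_{n+1}=0$ satisfy Property 2.3. The columns of $D_2$ are $x_2/f_1(x_2)$ and $A^{-1}e_j$ for $j\ge2$, and these are bounded. ∎

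**Example.** In the variables $(u,v)$, let

$$f_1=u+u^2+cuv+v^2,\qquad f_2=v+v^2.$$

Here $\rho=Q_1$, the cone $K$ is the upper half-plane, and $K_+$ is the first quadrant. If $|c|<2$, Theorem 4.1 applies to all small regular points. If $c<-2$, Theorem 4.2 applies to all of them. If $c>2$, Theorem 4.1 applies where $Q_1(x_0)>0$ and Theorem 4.2 where $Q_1(x_0)<0$. So an indefinite first Hessian does not by itself permit the cancellation.

## §5. A Superquadratic Choice of the Parameters

In this section $\mu(x_0)<0$, and $m,\sigma,b$ are as in (4.3). We replace the exact knowledge used in Theorem 4.2 by estimates formed during the run.

Two ingredients are borrowed. Second order terms are estimated from old data, as in [9, 10, 11]. The old linearizations of equations not yet visited are kept, as in the incremental method of [13]. Here both serve only to select $z_j$ and $w_j$.

Equations $2,\dots,m$ keep the iterates near the null cone of $Q_1$. The remaining equations are evaluated at successively smaller distances from the root. Each of them then sees an almost one-dimensional error, along which its curvature can be estimated from two sweeps.

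Let

$$\gamma=\frac1{64(n+2^m)},\qquad \tau=2+\gamma,\qquad g=20\gamma\tau^m,$$

$$\alpha_1=1,\qquad \alpha_j=\frac\tau2\quad(2\le j\le m),\qquad \alpha_j=\frac\tau2+g+8\gamma(j-m-1)\quad(m<j\le n+1),$$

$$\beta_j=1+4\gamma\quad(j\le m),\qquad \beta_j=\alpha_j+\gamma\quad(m<j\le n).$$

We have $\gamma\le1/384$ and $\tau^m\le2^me^{1/384}$. Therefore

$$80\gamma\le g\le\tfrac13,\qquad \alpha_{n+1}\le1+\gamma(21\cdot2^m+8n)\le\tfrac43. \tag{5.1}$$

Fix the following subspaces and periodic sequences.

- Let $U_1=\operatorname{span}\{e_1,\dots,e_m\}$. Let $(b_k)$ have period $m-1$ and run through a basis of $\operatorname{span}\{e_2,\dots,e_m\}$. Take each $b_k$ so close to $b$ that it has the same coordinate signs and $Q_1(\sigma e_1+b_k)<0$.
- For $2\le j\le m$, let $U_j=\operatorname{span}\{u_j,e_j,\dots,e_m\}$, which has dimension at most $m$. Let $(u_{j,k})_k$ have period $m$ and span $U_j$. Take its terms so close to $u_j$ that they satisfy (3.5).
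- For $j>m$, let $U_j=\operatorname{span}\{e_j\}$ and $u_{j,k}=e_j$.

For a symmetric matrix $B$, write $B[v]=\frac12v^TBv$. At the beginning of sweep $k\ge2$, the rule holds a number $\varepsilon_k>0$, estimates $B_j^{(k-1)}$ of the Hessians, and affine functions $c_j^{(k)}(y)$ estimating the coordinates of $J(y-x^*)$. The gradients of these functions are the rows of a matrix $C_k$.

**Rule (R)**

*Step 1:* Let $\hat x$ be the common zero of the $c_j^{(k)}$. Put

$$\varepsilon_{k+1}=\sigma B_1^{(k-1)}[x_k-\hat x],\qquad \hat Q_j(u)=B_j^{(k-1)}[C_k^{-1}u].$$

Find $\hat\lambda\in(0,1)$ with $\hat Q_1(\sigma e_1+\hat\lambda b_{k+1})=\sigma\varepsilon_{k+1}^\gamma$.

*Step 2:* Put $t_1=\varepsilon_k$ and

$$t_j=\Big(\frac{\varepsilon_{k+1}\hat\lambda\,b_{k+1}(j)}{\hat Q_j(u_{j,k})}\Big)^{1/2}\quad(2\le j\le m),\qquad t_j=\varepsilon_k^{\alpha_j}\quad(j>m).$$

*Step 3:* Perform the sweep of NABS whose points $y_2,\dots,y_{n+1}$ solve

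$$\ell_i(y_j)=0\quad(i<j),\qquad c_i^{(k)}(y_j)=t_ju_{j,k}(i)\quad(j\le i\le n). \tag{5.2}$$

Its parameters $z_j=w_j=(y_j-y_{j+1})/f_j(y_j)$ are available once $f_j(y_j)$ and $a_j$ have been evaluated.

*Step 4:* If $k\le m+1$, keep $B_j^{(k)}=B_j^{(k-1)}$. Otherwise let $B_j^{(k)}$ be the symmetric minimizer of

$$\|B\|^2+\sum_{l=1}^m\frac{\|Bh_l-a_j^{(k-l)}+a_j^{(k)}\|^2}{\|h_l\|^4},\qquad h_l=y_j^{(k-l)}-y_j^{(k)}. \tag{5.3}$$

Set $c_j^{(k+1)}=\ell_j+B_j^{(k)}[y_j-x_{k+1}]$.

To describe the start-up, write

$$\omega_k=\sigma e_1+\lambda_kb_k,\qquad\text{where }\lambda_k\in(0,1)\text{ solves }Q_1(\omega_k)=\sigma\varepsilon_k^\gamma. \tag{5.4}$$

The polynomial $Q_1(\sigma e_1+\lambda b_k)$ has degree at most two and opposite signs at $0$ and $1$. So it has exactly one zero in $(0,1)$, and this zero is simple. For small $\varepsilon_k$, the number $\lambda_k$ is therefore well defined and bounded away from $0$.

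*Start-up:* Obtain $x_1$ from Lemma 4.1. Put $\varepsilon_2=|\rho(x_1)|$, and obtain $x_2$ from Lemma 3.1 with $b_2$ and $\lambda_2$. Let $c_j^{(2)}$ be the coordinates of $J(y-x^*)$, and let $B_j^{(1)}=G_j$. Throughout the start-up, replace $x^*,J,G_j$ by approximations of a fixed accuracy $\delta_0>0$.

Finitely many Newton steps and difference quotients supply such approximations. The rule can be run in the original variables. The normalization $x^*=0$, $J=I$ only replaces the norms in (5.3) by equivalent ones, which does not affect the proof.

The analysis rests on the inequalities

$$\|x_k/\varepsilon_k-\omega_k\|<\varepsilon_k^{4\gamma/3},\qquad \operatorname{dist}(x_k/\varepsilon_k,U_1)<\varepsilon_k^{2g/3}, \tag{5.5}$$

$$|c_j^{(k)}(0)|<\varepsilon_k^{\beta_j}\quad(j\le n),\qquad \|C_k-I\|<\varepsilon_k^{1/3}, \tag{5.6}$$

$$\|B_j^{(k-1)}\|\le M,\qquad \|(B_j^{(k-1)}-G_j)u\|\le\varepsilon_k^{4\gamma}\|u\|\quad(j\le m,\ u\in U_j). \tag{5.7}$$

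**Lemma 5.1.** *Suppose that (5.5)–(5.7) hold and that $\varepsilon=\varepsilon_k$ is below a threshold depending on $M$. Then Steps 1–3 are well defined, and (5.5) holds for $k+1$. With constants independent of $M$, we have $\|D_k\|=O(1)$ and*

$$\varepsilon_{k+1}\asymp\varepsilon^\tau,\qquad \|y_j\|\asymp t_j\asymp\varepsilon^{\alpha_j}\quad(1\le j\le n), \tag{5.8}$$

$$\frac{y_j}{t_j}=u_{j,k}+O(\varepsilon^{3\gamma}),\qquad \operatorname{dist}\Big(\frac{y_j}{t_j},U_j\Big)=O(\varepsilon^g)\qquad(2\le j\le m), \tag{5.9}$$

$$\frac{y_j}{t_j}=e_j+O(\varepsilon^{\gamma}),\qquad \operatorname{dist}\Big(\frac{y_j}{t_j},U_j\Big)=O(\varepsilon^{8\gamma})\qquad(m<j\le n). \tag{5.10}$$

**Proof.** We write $O_M$ where a constant may depend on $M$. By (3.1), (5.4) and (5.5),

$$\sigma\rho(x_k)=\varepsilon^\tau\big(1+O(\varepsilon^{\gamma/3})\big).$$

By (5.6), $\hat x=O(\varepsilon^{1+4\gamma})$. Then (5.5) and (5.7) give

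$$\varepsilon_{k+1}=\sigma\rho(x_k)+O_M(\varepsilon^{2+4\gamma})=\sigma\rho(x_k)\big(1+O_M(\varepsilon^{3\gamma})\big). \tag{5.11}$$

For $j\le m$ we have $\hat Q_j-Q_j=O_M(\varepsilon^{4\gamma})$ on bounded subsets of $U_j$. Hence $\hat\lambda=\lambda_{k+1}+O_M(\varepsilon^{4\gamma})$. For small $\varepsilon$, the numbers $t_j$ are therefore defined, and $\varepsilon_{k+1}\asymp\varepsilon^\tau$ and $t_j\asymp\varepsilon^{\alpha_j}$ with constants independent of $M$.

By induction on $j$, system (5.2) has matrix $I+O(\varepsilon^{1/3})$ and right side $O(\varepsilon)$. The first $j-1$ entries of the right side are $\rho_i(y_i)=O(\varepsilon^2)$. Thus

$$y_j=t_ju_{j,k}-\sum_{i\ge j}c_i^{(k)}(0)\,e_i+O(\varepsilon^{4/3}),\qquad 2\le j\le n.$$

If $j\le m$, the terms of the sum with $i\le m$ lie in $U_j$ and are $O(\varepsilon^{1+4\gamma})$. All other error terms are $O(\varepsilon^{\alpha_{m+1}})$, by (5.1). This gives (5.9).

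If $j>m$, the term $i=j$ lies in $U_j$ and is $O(t_j\varepsilon^\gamma)$. All other error terms are $O(\varepsilon^{\alpha_{j+1}})$. This gives (5.10), and (5.8) follows.

In particular, $|f_j(y_j)|\asymp\|y_j\|$ and $y_{j+1}=O(\|y_j\|)$. By Property 2.3 the points form a sweep with $\|D_k\|=O(1)$.

Finally, (3.1) and the choice of $t_j$ yield

$$\rho_j(y_j)=\varepsilon_{k+1}\big(\lambda_{k+1}b_{k+1}(j)+O_M(\varepsilon^{3\gamma})\big)\quad(2\le j\le m),\qquad \rho_j(y_j)=O(\varepsilon_{k+1}\varepsilon^{2g})\quad(j>m).$$

Insert these estimates and (5.11) in (3.2), where $A=I+O(\varepsilon)$. We obtain

$$x_{k+1}/\varepsilon_{k+1}=\omega_{k+1}+O_M(\varepsilon^{3\gamma}),\qquad \operatorname{dist}(x_{k+1}/\varepsilon_{k+1},U_1)=O(\varepsilon^{2g}).$$

Since $3\gamma>4\tau\gamma/3$ and $2g>2\tau g/3$, (5.5) follows for $k+1$. ∎

**Lemma 5.2.** *Let $k\ge m+2$. Suppose that (5.5) and (5.8)–(5.10) hold for the sweeps $k-m,\dots,k$, and that $\varepsilon_{k-m}$ is small. Then $E_j=B_j^{(k)}-G_j$ satisfies, for unit vectors $u\in U_j$,*

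$$\|E_j\|=O(1),\qquad \|E_ju\|=\begin{cases}O(\varepsilon_k^{10\gamma}),&j\le m,\\ O(\varepsilon_k^{7\gamma/2}),&j>m.\end{cases} \tag{5.12}$$

*The constants are independent of $M$.*

**Proof.** For $1\le l\le m$, (5.8) gives $y_j^{(k)}=O(\|y_j^{(k-l)}\|^2)$ and $\|h_l\|\asymp\|y_j^{(k-l)}\|$. By (A1), the value of (5.3) at $B=G_j$ is $O(1)$. The same is then true at the minimizer. Consequently

$$\|E_j\|=O(1),\qquad \|E_jy_j^{(k-l)}\|=O(\|y_j^{(k-l)}\|^2).$$

Let $v_l$ be the orthogonal projection of $y_j^{(k-l)}/t_j^{(k-l)}$ onto $U_j$.

For $j>m$, the vector $v_1$ is a multiple of $e_j$ of length close to one, and $\|E_jv_1\|=O(\varepsilon_{k-1}^{8\gamma})$. Since $8/\tau>7/2$, this proves the second case.

For $j\le m$, we have $\|E_jv_l\|=O(\varepsilon_{k-m}^{2g/3})$ for every $l$. We claim that each unit vector of $U_j$ is a combination of $v_1,\dots,v_m$ with coefficients $O(\varepsilon_{k-m}^{-\gamma})$.

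If $j\ge2$, the $v_l$ are small perturbations within $U_j$ of a fixed spanning set, so bounded coefficients suffice.

If $j=1$, then $b_{k-m}=b_{k-1}$. Column operations in $U_1$ give

$$|\det(\omega_{k-1},\dots,\omega_{k-m})|=|\lambda_{k-m}-\lambda_{k-1}|\,\prod_{l=2}^{m-1}\lambda_{k-l}\;|\det(e_1,b_1,\dots,b_{m-1})|.$$

By (5.4), $|\lambda_{k-m}-\lambda_{k-1}|\asymp\varepsilon_{k-m}^\gamma$. By (5.5), replacing $\omega_{k-l}$ with $v_l$ changes the determinant by $O(\varepsilon_{k-m}^{4\gamma/3})$. Cramer's rule proves the claim.

It follows that

$$\|E_ju\|=O(\varepsilon_{k-m}^{2g/3-\gamma})=O(\varepsilon_{k-m}^{g/2})=O(\varepsilon_k^{10\gamma}),$$

because $\varepsilon_k\asymp\varepsilon_{k-m}^{\tau^m}$ and $g=20\gamma\tau^m$. ∎

These two lemmas give the convergence theorem.

**Theorem 5.1.** *Let $x_0$ be regular and sufficiently close to $x^*$, with $\mu(x_0)<0$. There is $\delta_0=\delta_0(F,x_0)>0$ such that, for all start-up approximations of accuracy $\delta_0$, NABS with Rule (R) is well defined, satisfies (1.2) and converges to $x^*$. Moreover,*

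$$\|x_{k+1}-x^*\|\asymp\|x_k-x^*\|^{\tau}\quad(k\ge2),\qquad \tau=2+\frac1{64(n+2^{m(x_0)})}.$$

*After the start-up, each sweep evaluates only $f_j(y_j)$ and $\nabla f_j(y_j)$, $j=1,\dots,n$.*

**Proof.** Choose $M$ larger than every $\|G_j\|+1$ and than the bounds for $\|B_j^{(k)}\|$ from Lemma 5.2. As $\varepsilon_2=O(\|x_0\|^4)$, all smallness requirements hold if $x_0$ is small.

With exact start-up data, Lemmas 4.1 and 3.1 give

$$x_2=\varepsilon_2\big(\omega_2+O(\varepsilon_2^{1/2})\big).$$

Hence (5.5)–(5.7) hold for $k=2$. The two preliminary sweeps have $f_j(y_j)\neq0$ and depend continuously on the data. So these inequalities persist for small $\delta_0$.

By (5.8), the numbers $\varepsilon_2,\dots,\varepsilon_{m+1}$ will have a positive lower bound determined by $\varepsilon_2$. We decrease $\delta_0$ so that the start-up matrices satisfy (5.12) for $2\le k\le m+1$.

Suppose now that (5.5)–(5.7) hold up to index $k$, and write $\varepsilon=\varepsilon_k$. Lemma 5.1 gives (5.8)–(5.10), and (5.5) for $k+1$. Estimate (5.12) holds by Lemma 5.2 or by the choice of $\delta_0$. It implies (5.7) for $k+1$, since $10\gamma>4\tau\gamma$.

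It remains to verify (5.6). First, $C_{k+1}=A_k=I+O(\varepsilon)$, which suffices because $\tau<3$. Next, $\|x_{k+1}\|=O(t_j\varepsilon^{2/3})$ by (5.1). Therefore

$$c_j^{(k+1)}(0)=B_j^{(k)}[y_j-x_{k+1}]-\rho_j(y_j)=E_j[y_j]+O(t_j^2\varepsilon^{2/3}).$$

By (5.12) and the distance bounds in (5.5), (5.9) and (5.10), this is $O(\varepsilon^{2+10\gamma})$ for $j\le m$ and $O(\varepsilon^{2\alpha_j+7\gamma/2})$ for $j>m$. On the other hand,

$$\tau\beta_j=2+9\gamma+4\gamma^2<2+10\gamma\qquad(j\le m),$$

$$\tau\beta_j=2\alpha_j+\gamma(\alpha_j+\tau)<2\alpha_j+\tfrac72\gamma\qquad(j>m).$$

Thus (5.6) holds for $k+1$, and the induction is complete.

The assertions now follow from $\|x_k\|\asymp\varepsilon_k$, $\varepsilon_{k+1}\asymp\varepsilon_k^\tau$ and $\|D_k\|=O(1)$. ∎

If the forms $Q_j$ have no common nonzero real null vector, the Newton step from $x_k$ has an error of exact order $\|x_k\|^2$. Under Rule (R), the perturbation $\eta_k$ in (1.3) is then asymptotically the negative of that error.

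## §6. The Frequency of the Two Cases

Let $J=I$, and let $G_1,\dots,G_n$ be independent matrices from the Gaussian orthogonal ensemble. Then (A2) holds almost surely.

Let $\pi_d$ be the probability that such a matrix of size $d$ is positive definite. This sequence is nonincreasing. We use the asymptotic formula

$$\pi_d=3^{-d^2/4+o(d^2)} \tag{6.1}$$

of Dean and Majumdar [6]; the underlying large deviation principle is due to Ben Arous and Guionnet [3].

Denote by $\mu_+$ and $m_+$ the values of $\mu$ and $m$ for the cone $K_+$, with $m_+=\infty$ if $\mu_+\ge0$. If $\mu_+<0$, every regular $x_0$ has $\mu(x_0)<0$ and $m(x_0)\le m_+$.

**Theorem 6.1.** *In this model,*

$$\mathbb P(\mu_+\ge0)=3^{-n^2/4+o(n^2)},\qquad \mathbb P(m_+>d)\le2d\,\pi_d\quad\Big(1\le d\le\frac{n+1}2\Big).$$

*In particular, with probability tending to one, Theorem 5.1 gives a Q-order of at least $2+1/(128n)$ from almost every point near the root.*

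**Proof.** If $G_1$ is definite, then $\mu_+>0$. Hence $\mathbb P(\mu_+\ge0)\ge2\pi_n$.

Let $N$ be the number of indices $j\ge2$ with $s_j\neq0$. If $\mu_+\ge0$, then $Q_1$ is nonnegative on a half-space of the span of $e_1$ and the $e_j$ with $s_j=0$. Being even, it is nonnegative on this whole subspace. Conditionally on $G_2,\dots,G_n$, this has probability $2\pi_{n-N}$.

The events $s_j\ne0$ are independent and have probabilities $2\pi_{n-j+1}$. By (6.1), $\pi_i\le e^{-ci^2}$ for some $c>0$ and all $i\ge1$. Therefore

$$\mathbb P(N\ge q)\le2^n\prod_{i=1}^q2\pi_i\le4^ne^{-cq^3/3}.$$

Taking $q=\lceil n^{3/4}\rceil$, we obtain for large $n$

$$\mathbb P(\mu_+\ge0)\le2\pi_{n-q}+4^ne^{-cn^{9/4}/3}=3^{-n^2/4+o(n^2)}.$$

Similarly, if $m_+>d$, then either some $s_j$ with $2\le j\le d$ is nonzero, or the leading $d\times d$ block of $G_1$ is semidefinite. Each of these $d$ events has probability at most $2\pi_d$.

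The last assertion follows from the choice $d=\lfloor\log_2n\rfloor$ and Lemma 3.2. ∎
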